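\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\oX}{\overline{\mathcal{X}}}
\newcommand{\bl}{\bar\ell}
\newcommand{\fR}{\mathfrak{R}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Universally Optimal Variant of Thompson Sampling\\ for First-Order Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online learning with expert advice and arbitrary feedback, for a player who holds a prior over the adversary. Bubeck and Sellke showed that Thompson Sampling has no first-order regret bound for contextual bandits, and no high-probability bound even with two arms. They asked for Bayesian algorithms without these defects. We answer both questions with {\em Challenger Sampling}, a closed-form reweighting of Thompson Sampling which has no parameters and never computes how informative an action is.

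First we show that, in every finite game with expert advice, Challenger Sampling inherits the first-order guarantees of every other strategy up to a factor of $24$. The same holds for contextual bandits with any fixed policy class. Second we show that, with sufficiently many experts, a one-round scale-sensitive information ratio determines the optimal regret of every such game up to a universal constant, jointly in the horizon and the loss of the best expert. Third we show that a tilted version of the algorithm attains this optimal regret with high probability, up to a constant factor and the full-information rate.
\end{abstract}

\section{Introduction}

A {\em game} consists of a set $\cA$ of actions, a set $\cZ$ of outcomes, a loss $\ell:\cA\times\cZ\to[0,1]$, and distributions $\Phi(\cdot\mid a,z)$ over a set of signals. There is also a set $\cU$ of $N$ experts and a family $\cX$ of {\em contexts}. A context is a map $x:\cU\to\cA$ listing the experts' recommendations. All these sets are finite, but no bound below depends on the number of outcomes, signals or contexts.

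In round $t=1,\dots,T$ the adversary picks $x_t\in\cX$ and $z_t\in\cZ$, possibly as a function of the earlier actions and signals. The player sees $x_t$ and picks, possibly at random, one of the recommended actions $a_t\in x_t(\cU)$. The player then pays $\ell(a_t,z_t)$ and observes only a signal $o_t\sim\Phi(\cdot\mid a_t,z_t)$. This covers full information, bandit, graphical and linear feedback, as well as partial monitoring. We write
\[
L_T=\sum_{t=1}^T\ell(a_t,z_t),\qquad L_T(u)=\sum_{t=1}^T\ell(x_t(u),z_t).
\]
When $\cX$ contains all maps $\cU\to\cA$ we speak of a game with {\em expert advice}. A smaller $\cX$ describes a fixed policy class.

A {\em prior} is a joint distribution of an expert $u^*$ and an adversary, and is known to the player. We set $L^*=L_T(u^*)$ and $R_T=L_T-L^*$. The main example is an {\em oblivious prior}: an arbitrary distribution over sequences $(x_t,z_t)_{t\le T}$, with $u^*$ a best expert in hindsight. In that case $R_T$ is the usual regret.

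\subsection{First-order regret and Thompson Sampling}

A regret bound is {\em first-order} if it grows with $L^*$ rather than $T$. Such bounds have mostly been obtained one feedback model at a time. The known rates include $\widetilde O(\sqrt{KL^*\log N})$ for $K$-armed contextual bandits \cite{ABL18} (see \cite{FK21} for the realizable case) and $\widetilde O(d\sqrt{L^*})$ for $d$-dimensional linear bandits \cite{IHSY20}. For feedback graphs with independence number $\alpha$, the rate $\widetilde O(\sqrt{\alpha L^*})$ was reached only recently \cite{ZZLM26}, following \cite{LST18}. High-probability versions have required further ideas \cite{LLWZ20}.

The Bayesian approach offers the hope of one algorithm for all these problems. Thompson Sampling follows an expert drawn from the posterior distribution of $u^*$, and the information ratio of Russo and Van Roy \cite{RVR16} bounds its regret in many models. Bubeck and Sellke \cite{BS19} introduced a scale-sensitive information ratio and proved first-order bounds for Thompson Sampling with full, bandit and semi-bandit feedback. They also found two obstacles.

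\begin{theorem}[\cite{BS19}]\label{thm:BS}
There is a prior for two-armed contextual bandits with $N=O(\sqrt T)$ and $L^*=0$ on which Thompson Sampling has regret $\Omega(\sqrt T)$. There is also a prior on two arms on which it has regret $\Omega(T)$ with constant probability.
\end{theorem}

They asked for a natural Bayesian algorithm with first-order regret for contextual bandits, and for a variant of Thompson Sampling with high-probability guarantees. We answer a more general question: can a single Bayesian rule have optimal first-order regret in {\em every} game?

\subsection{Challenger Sampling}

A {\em one-round problem} is a nonempty set $A$, contained in $x(\cU)$ for some $x\in\cX$, together with a random pair $(a^*,z)\in A\times\cZ$. Put
\[
\bl(a)=\E[\ell(a,z)],\qquad \ell^*=\E[\ell(a^*,z)].
\]
Let $b$ be a {\em greedy} action, that is a minimizer of $\bl$ over $A$. For $a\in A$ define
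\[
g(a)=\bl(a)-\bl(b),\qquad
\beta(a)=\Big(\E\big[(\ell(b,z)-\ell(a,z))\,1_{a^*=a}\big]\Big)_+,\qquad
\theta=\sum_{a\in A}\beta(a).
\]
The {\em challenger distribution} of the problem is
\begin{equation}\label{eq:rule}
\pi(a)=\frac{\beta(a)}{2(\theta+g(a))}\quad(a\ne b),\qquad \pi(b)=1-\sum_{a\ne b}\pi(a),
\end{equation}
with $\pi(b)=1$ if $\theta=0$.

\begin{definition}
In round $t$, {\em Challenger Sampling} plays from the challenger distribution of the problem given by $A=x_t(\cU)$ and the posterior law of $(x_t(u^*),z_t)$.
\end{definition}

In words, we weight each action's Thompson probability by the amount by which it would beat the greedy action, and draw a challenger $a$ from the result. We play it with probability $\theta/(2\theta+2g(a))$, and otherwise play greedily. The feedback structure is used only to update the posterior.

To state the main result we need one operation on contexts. For $x\in\cX$, $S\subseteq x(\cU)$ and $b\in x(\cU)$, let $x^{S,b}(u)=x(u)$ if $x(u)\in S$ and $x^{S,b}(u)=b$ otherwise. Let $\oX\supseteq\cX$ be the family of all these {\em merged} contexts. With expert advice, $\oX=\cX$.

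\begin{theorem}\label{thm:main}
Consider any game, and let $0\le\eps\le1/16$. Suppose that some strategy guarantees
\begin{equation}\label{eq:benchmark}
\E[L_T]\le(1+\eps)\,\E[L_T(u)]+B(u)\qquad\text{for all }u\in\cU
\end{equation}
against every adversary with contexts in $\oX$. Then for every prior, Challenger Sampling satisfies
\[
\E[R_T]\le 24\big(\eps\,\E[L^*]+\E[B(u^*)]\big).
\]
For contextual bandits with any policy class $\cX$, it suffices that \eqref{eq:benchmark} holds for contexts in $\cX$.
\end{theorem}

Inequality \eqref{eq:benchmark} is the standard approximate-regret form of a first-order bound \cite{FLLST16}, and $\eps=0$ gives worst-case bounds. The competing strategy may be tuned to the game, to $\eps$ and to $B$. Challenger Sampling matches all of these strategies at once. By Theorem~\ref{thm:BS}, Thompson Sampling has no such property.

Our second result identifies the optimal regret. In a one-round problem, let $I_0(a)$ be the mutual information between $a^*$ and the signal produced by $a$. For $\eps,\gamma\ge0$, let $\lambda_0(\eps,\gamma)$ be the least $\lambda\ge0$ (infinite if there is none) such that every one-round problem has an action $a\in A$ with
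\begin{equation}\label{eq:lambda}
\bl(a)\le(1+\eps)\ell^*+\gamma+\lambda I_0(a).
\end{equation}
This is a linearized form of the scale-sensitive information ratio of \cite{BS19}, optimized over the player's choice. Let $\fR=\fR(N,L,T)$ be the supremum of the Bayes-optimal expected regret over oblivious priors with at most $T$ rounds and $\E[L^*]\le L$.

\begin{theorem}\label{thm:tight}
Consider any game with expert advice. Let $L\ge1$ and $N\ge(4|\cA|T)^4$. Then
\[
\fR\ \le\ \inf_{\eps,\gamma\ge0}\big\{\eps L+\gamma T+\lambda_0(\eps,\gamma)\log N\big\}\ \le\ 14(\fR+1).
\]
If $\fR+1\le L/64$, then Challenger Sampling has $\E[R_T]\le336(\fR+1)$ for every prior with $\E[L^*]\le L$.
\end{theorem}

The closest earlier results are those of Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS22} and of Lattimore \cite{Lat22}, both building on \cite{LG21}. They relate adversarial regret to one-round quantities in games without advice. The former leaves a gap that grows with the logarithm of the number of comparators, and the latter determines the exponent of $T$. In the setting of Theorem~\ref{thm:tight} the gap is a universal constant, and the dependence on $L$ is determined as well.

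\begin{theorem}\label{thm:hp}
In the setting of Theorem~\ref{thm:tight}, suppose that $R:=\fR+\sqrt{L\log N}\le L/64$. Tilted Challenger Sampling (Section~\ref{sec:hp}) can be tuned so that for every prior and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
R_T\le C\,R\left(1+\frac{L^*}{L}+\frac{\log(e|\cA|T)\log(1/\delta)}{\log N}\right),
\]
where $C$ is a universal constant.
\end{theorem}

In the classical models we get explicit bounds which hold for all $N$ and do not depend on $T$. Below $H\le\log N$ is the entropy of $u^*$.

\begin{theorem}\label{thm:examples}
Let $D=K$ for $K$-armed contextual bandits, $D=\alpha$ for an undirected feedback graph with self-loops, and $D=d$ for $d$-dimensional linear bandits, in each case with any $\cX$. For every prior, Challenger Sampling satisfies
\[
\E[R_T]=O\big(\sqrt{DH\,\E[L^*]}+DH\big).
\]
If $L^*\le L$ almost surely, then the tilted version, tuned with $D$, $L$ and $\delta$, satisfies
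\[
R_T=O\big(\sqrt{DL\log(N/\delta)}+D\log(N/\delta)\big)
\]
with probability at least $1-\delta$. For the $K$-armed bandit without contexts, Challenger Sampling satisfies $\E[R_T]=O(\sqrt{K\E[L^*]}+K)$.
\end{theorem}

The last bound removes the logarithms and the almost sure bound on $L^*$ from the bandit results of \cite{BS19}. See \cite{Zha26} for a frequentist algorithm with this leading term.

We note two limitations. Merging can make a game with a restricted $\cX$ harder, so Theorem~\ref{thm:main} does not assert optimality for every such game. In particular we do not recover the semi-bandit bound of \cite{BS19}. Also, \eqref{eq:rule} requires posterior expectations, while Thompson Sampling needs only one posterior sample.

Several ingredients come from earlier work. The denominator in \eqref{eq:rule} is inverse gap weighting \cite{AL99,FR20}, which is implemented by rejection sampling in \cite{ZM22}. The numerator resembles the challenger's score in top-two expected improvement \cite{QKR17}. Choosing actions through an inequality like \eqref{eq:lambda} is information-directed sampling \cite{RVR18}. The use of a value function as a potential goes back to \cite{AM95}, and to \cite{RSS12} in online learning. The main new step is Lemma~\ref{lem:key}, which shows that \eqref{eq:rule} collects enough information under every measure of information simultaneously.

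\section{A one-round inequality}

\subsection{Preparation}

Fix a one-round problem and let $\mu_i=\P(a^*=i)$. For $\mu_i>0$, let $\bl_i(a)=\E[\ell(a,z)\mid a^*=i]$ and let $P_i^a$ be the law of the signal of $a$ given $a^*=i$. Put $\bar P^a=\sum_i\mu_iP_i^a$, so that $I_0(a)=\sum_i\mu_i\mathrm{KL}(P_i^a,\bar P^a)$. For $\rho\in(0,1]$ we also use Gallager's functional \cite{Gal65}, normalized as
\[
I_\rho(a)=\frac1\rho\Big(1-\sum_o\Big(\sum_i\mu_iP_i^a(o)^{\frac1{1+\rho}}\Big)^{1+\rho}\Big)\ \ge0.
\]
Define $\lambda_\rho(\eps,\gamma)$ as in \eqref{eq:lambda}, with $I_\rho$ in place of $I_0$.

Replacing $a^*$ by a function of $a^*$ cannot increase $I_\rho(a)$. This is data processing for $\rho=0$, and follows from the concavity of $y\mapsto y^{1/(1+\rho)}$ for $\rho>0$. Moreover, writing $h^2(P,Q)=\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$, we have
\begin{equation}\label{eq:hellinger}
I_1(a)\le\sum_i\mu_ih^2(P_i^a,\bar P^a)\le\min\{I_0(a),\,2I_1(a)\}.
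\end{equation}
Indeed $I_1(a)=\frac12\sum_{i,j}\mu_i\mu_jh^2(P_i^a,P_j^a)$ is the variance of the random vector $\sqrt{P_{a^*}^a}$, which gives the first inequality. The second follows from $h^2\le\mathrm{KL}$ and the convexity of $h^2$.

\subsection{The information collected by the challenger distribution}

Let $\pi$ be the challenger distribution and $r=\langle\pi,\bl\rangle-\ell^*$ its instantaneous regret. For $S\subseteq A$, let $a_S^*=a^*$ if $a^*\in S$ and $a_S^*=b$ otherwise. In the next lemma, $J(a)$ should be read as the value of what is learned by playing $a$.

\begin{lemma}\label{lem:key}
Let $0\le\eps\le1/16$ and let $J:A\to\mathbb R$ satisfy $J\ge-\eps\bl(b)$. Suppose that for every $S\subseteq A$ some $a\in S\cup\{b\}$ satisfies
\begin{equation}\label{eq:sub}
\bl(a)\le(1+\eps)\,\E[\ell(a_S^*,z)]+J(a).
\end{equation}
Then $r\le24\,(\eps\ell^*+\langle\pi,J\rangle)$.
\end{lemma}

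\begin{proof}
Put $m=\bl(b)$ and $J'=J+\eps m\ge0$. From the definitions,
\[
\pi(b)\ge\tfrac12,\qquad\langle\pi,g\rangle\le\tfrac\theta2,\qquad m-\ell^*\le\theta.
\]
In particular $r=\langle\pi,g\rangle+m-\ell^*\le\frac32\theta$. We claim that
\begin{equation}\label{eq:theta}
\theta\le8\langle\pi,J'\rangle.
\end{equation}
This is clear if $J'(b)\ge\theta/2$, so assume $J'(b)<\theta/2$. Consider the challengers which are not worth their cost,
\[
S=\{a:\ \beta(a)>0,\ J'(a)<g(a)+\theta/2\}.
\]
With $\beta(S)=\sum_{a\in S}\beta(a)$ we have $\E[\ell(a_S^*,z)]=m-\beta(S)$. Hence \eqref{eq:sub} provides $a\in S\cup\{b\}$ with
\[
g(a)+\beta(S)\le J'(a)<g(a)+\theta/2.
\]
So the actions outside $S$ carry more than half of the total weight $\theta$. Each of them with $\beta(a)>0$ satisfies
\[
\pi(a)J'(a)\ge\frac{\beta(a)\,(g(a)+\theta/2)}{2(\theta+g(a))}\ge\frac{\beta(a)}4.
\]
Summing proves \eqref{eq:theta}. Finally $8\eps m\le8\eps\ell^*+\theta/2$, so \eqref{eq:theta} gives $\theta\le16(\eps\ell^*+\langle\pi,J\rangle)$.
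\end{proof}

\begin{corollary}\label{cor:ratio}
Let $0\le\eps\le1/16$, $\gamma\ge0$, $\rho\in[0,1]$ and $\lambda_\rho(\eps,\gamma)\le\lambda<\infty$. In every one-round problem,
\begin{equation}\label{eq:ratio}
r\le24\big(\eps\ell^*+\gamma+\lambda\langle\pi,I_\rho\rangle\big).
\end{equation}
If $\rho=0$, then for every prior Challenger Sampling has $\E[R_T]\le24(\eps\E[L^*]+\gamma T+\lambda H)$.
\end{corollary}

\begin{proof}
Apply the definition of $\lambda_\rho$ to the problem with action set $S\cup\{b\}$ and pair $(a_S^*,z)$. Since $a_S^*$ is a function of $a^*$, this gives \eqref{eq:sub} with $J=\gamma+\lambda I_\rho$, and \eqref{eq:ratio} follows.

In round $t$, the quantity $\langle\pi,I_0\rangle$ is at most the conditional mutual information between $u^*$ and $(a_t,o_t)$ given the player's earlier observations and $x_t$. By the chain rule, these terms sum in expectation to at most $H$.
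\end{proof}

\section{Comparison with an arbitrary strategy}

Lemma~\ref{lem:key} does not require $J$ to come from an entropy. We now apply it to a general concave potential, and then take the potential to be the value of the game.

\subsection{Admissible potentials}

For a random pair $(u,z)\in\cU\times\cZ$, let $p$ denote the law of $u$. Let $p^a$ denote the (random) posterior law of $u$ given the signal of $a$.

\begin{definition}
Concave functions $F_1,\dots,F_{T+1}$ on the distributions over $\cU$, with $F_{T+1}\ge0$, are {\em $\eps$-admissible} if the following holds. For every $t\le T$, every $x\in\oX$ and every random pair $(u,z)$, some $a\in x(\cU)$ satisfies
\begin{equation}\label{eq:adm}
\E[\ell(a,z)]\le(1+\eps)\,\E[\ell(x(u),z)]+F_t(p)-\E[F_{t+1}(p^a)].
\end{equation}
\end{definition}

\begin{proposition}\label{prop:potential}
Let $0\le\eps\le1/16$ and let $(F_t)$ be $\eps$-admissible. For every prior, Challenger Sampling has $\E[R_T]\le24(\eps\E[L^*]+F_1(p_0))$, where $p_0$ is the prior law of $u^*$.
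\end{proposition}

\begin{proof}
Condition on what the player has seen up to and including $x_t$, and let $p_t$ be the law of $u^*$. For the pair $(u^*,z_t)$ define
\[
J_t(a)=F_t(p_t)-\E[F_{t+1}(p_t^a)].
\]
Applying \eqref{eq:adm} to this pair and the context $x_t^{S,b}$ gives exactly \eqref{eq:sub}.

Next apply \eqref{eq:adm} to the constant context $x_t^{\emptyset,b}$ and an independent pair with the same marginals. This gives $F_t(p_t)-F_{t+1}(p_t)\ge-\eps\bl(b)$. By concavity $\E[F_{t+1}(p_t^a)]\le F_{t+1}(p_t)$, so $J_t\ge-\eps\bl(b)$.

Thus Lemma~\ref{lem:key} applies in every round. Writing $p_t^+$ for the posterior at the end of round $t$, we get
\[
\E[R_T]\le24\Big(\eps\E[L^*]+\sum_{t=1}^T\E\big[F_t(p_t)-F_{t+1}(p_t^+)\big]\Big).
\]
Seeing $x_t$ refines the posterior, so concavity gives $\E[F_t(p_t)]\le\E[F_t(p_{t-1}^+)]$, where $p_0^+=p_0$. The sum therefore telescopes to at most $F_1(p_0)$.
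\end{proof}

\subsection{The value of the game as a potential}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Kuhn's theorem, we may describe every strategy by the distribution of its next action given the observed history. For an $n$-round strategy $\mathsf S$, let $B_{\mathsf S}(u)$ be the maximum of $\E[L_n-(1+\eps)L_n(u)]$ over adversaries with contexts in $\oX$. Randomized adversaries do not increase this maximum. Define $V_0=0$ and
\[
V_n(p)=\inf_{\mathsf S}\sum_up(u)B_{\mathsf S}(u).
\]
Each $V_n$ is concave, being an infimum of linear functions, and \eqref{eq:benchmark} gives $V_T(p_0)\le\E[B(u^*)]$. By Proposition~\ref{prop:potential}, it remains to show that $F_t=V_{T+1-t}$ is $\eps$-admissible.

Fix $x\in\oX$, a random pair $(u,z)$ and an $n$-round strategy $\mathsf S$. Let $q$ be the law of the first action of $\mathsf S$ on context $x$. Let $\mathsf S^{a,o}$ be its continuation after action $a$ and signal $o$. For $v\in\cU$ with $p(v)>0$, consider the adversary who shows $x$, draws the first outcome from the law of $z$ given $u=v$, and then plays so as to attain $B_{\mathsf S^{a,o}}(v)$. This adversary shows that
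\[
B_{\mathsf S}(v)\ge\sum_aq(a)\,\E\big[\ell(a,z)-(1+\eps)\ell(x(v),z)+B_{\mathsf S^{a,o}}(v)\ \big|\ u=v\big],
\]
where $o$ is the signal of $a$. Now average over $v\sim p$. Given $o$, the expectation of $B_{\mathsf S^{a,o}}(u)$ is at least $V_{n-1}(p^a)$. Hence
\[
\sum_vp(v)B_{\mathsf S}(v)\ge\min_{a\in x(\cU)}\E\big[\ell(a,z)-(1+\eps)\ell(x(u),z)+V_{n-1}(p^a)\big].
\]
Taking the infimum over $\mathsf S$ gives \eqref{eq:adm}.

Finally consider contextual bandits. Here $\cA=[K]$ and $\cZ=Y^K$ for a finite set $Y\subset[0,1]$, and both the loss and the signal equal $z(a)$. A strategy $\mathsf S$ for $\cX$, even one allowed to play arms that no expert recommends, yields a strategy for $\oX$ as follows. Fix a representation $x^{S,b}$ of each merged context, and let $\phi(a)=a$ on $S$ and $\phi(a)=b$ elsewhere. Show $x$ to $\mathsf S$. When it asks for $a$, play $\phi(a)$ and report the loss. Then $\mathsf S$ faces the legal outcome $z\circ\phi$, and the losses of the player and of all experts are the same in the two games. So \eqref{eq:benchmark} carries over to $\oX$.
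\end{proof}

\section{Tightness of the scale-sensitive information ratio}

The next proposition turns one hard round into a hard prior. The construction is Shannon's random code. Each expert carries a random codeword, and the player cannot exploit the advice before receiving about $\log N$ nats. Channel capacity appears in the analysis of a related model in \cite{ECMR24}, and a tight lower bound for $K$-armed bandits with expert advice is proved in \cite{CIM25}.

\begin{proposition}\label{prop:converse}
In the setting of Theorem~\ref{thm:tight}, every $R\ge\fR+1$ satisfies
\[
\lambda_0\Big(\frac{4R}L,\frac{2R}T\Big)\le\frac{8R}{\log N}.
\]
\end{proposition}

\begin{proof}
Put $\eps=4R/L$, $\gamma=2R/T$ and $\lambda=8R/\log N$. Suppose for contradiction that some one-round problem has
\begin{equation}\label{eq:hard}
\bl(a)-\ell^*>\eps\ell^*+\gamma+\lambda I_0(a)\qquad\text{for all }a\in A.
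\end{equation}
Let $n=\min(T,\lfloor L/\ell^*\rfloor)$, with $n=T$ if $\ell^*=0$. Either $n=T$ or $n\ge L/(2\ell^*)$, so $n(\eps\ell^*+\gamma)\ge2R$. For $\mu_i>0$ let $b_i$ minimize $\bl_i$ over $A$.

\medskip\noindent{\em The prior.} Draw an expert $v$ uniformly. For $t\le n$ and $u\in\cU$, draw independent types $i_t(u)\sim\mu$ and set $x_t(u)=b_{i_t(u)}$. Given these, draw the $z_t$ independently, each from the law of $z$ given $a^*=i_t(v)$. This prior is oblivious, and $\E[L^*]\le\E[L_n(v)]\le n\ell^*\le L$.

We help the player by showing all the types $i_t(\cdot)$ at the start of round $t$ and allowing any action in $A$. Fix a strategy. With $G_1(i,a)=\bl_i(a)-\bl_i(b_i)\in[0,1]$, its regret satisfies
\begin{equation}\label{eq:G1}
\E[R_n]\ge\E\sum_{t\le n}G_1(i_t(v),a_t).
\end{equation}

\medskip\noindent{\em The type of $v$ is unpredictable until $v$ stands out.} Let $\Q$ be the law of the interaction when each $o_t$ is instead drawn from $\bar P^{a_t}$, regardless of the types. Given $v=u$, the history up to and including $a_t$ has density
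\[
Z_t(u)=\prod_{s<t}\frac{P^{a_s}_{i_s(u)}(o_s)}{\bar P^{a_s}(o_s)}
\]
with respect to $\Q$. Let $\tau(u)$ be the first $t\le n$ with $Z_t(u)>\sqrt N$, or $n+1$ if there is none. Put $\tau=\tau(v)$ and
\[
w_t(u)=\frac{Z_t(u)}N\,1_{t<\tau(u)},\qquad D_t(i)=\sum_uw_t(u)\big(1_{i_t(u)=i}-\mu_i\big).
\]
We have $w_t(u)\le N^{-1/2}$ and $\E_\Q\sum_uw_t(u)\le1$. The weights $w_t$ are determined before round $t$, so under $\Q$ they are independent of the types of that round. It follows that $\E_\Q[D_t(i)^2]\le\mu_iN^{-1/2}$. Hence for any function $G$ with $0\le G(i,a)\le\mu_i^{-1/2}$,
\begin{equation}\label{eq:decouple}
\Big|\E\sum_{t<\tau}\Big(G(i_t(v),a_t)-\sum_i\mu_iG(i,a_t)\Big)\Big|
=\Big|\sum_{t\le n}\sum_i\E_\Q\big[D_t(i)G(i,a_t)\big]\Big|
\le\frac{T|\cA|}{N^{1/4}}\le\frac14.
\end{equation}

\medskip\noindent{\em The regret.} Drop the nonnegative terms with $t\ge\tau$ from \eqref{eq:G1}. Then \eqref{eq:decouple} for $G_1$ and \eqref{eq:hard} give
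\begin{equation}\label{eq:two}
\E[R_n]\ge(\eps\ell^*+\gamma)\,\E[\tau-1]+\lambda\,\E\sum_{t<\tau}I_0(a_t)-\frac14.
\end{equation}
If $\P(\tau=n+1)\ge1/2$, the first term is at least $R$.

Otherwise take $G_2(i,a)=\mathrm{KL}(P_i^a,\bar P^a)\le\log(1/\mu_i)\le\mu_i^{-1/2}$. By the chain rule,
\[
\E\sum_{t<\tau}G_2(i_t(v),a_t)=\E[\log Z_\tau(v)]\ge\frac14\log N-\frac1e.
\]
Here we bounded the expected negative part of $\log Z_\tau(v)$ by changing measure to $\Q$ and using $y\log(1/y)\le1/e$. By \eqref{eq:decouple} for $G_2$, and since $N\ge256$,
\[
\E\sum_{t<\tau}I_0(a_t)\ge\frac14\log N-\frac1e-\frac14\ge\frac18\log N.
\]
So in this case the second term of \eqref{eq:two} is at least $R$.

Thus every strategy has expected regret at least $R-1/4>\fR$ on this prior, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
For the first inequality, play in each round an action satisfying \eqref{eq:lambda}. As in Corollary~\ref{cor:ratio}, the information terms sum in expectation to at most $\log N$. For the second, apply Proposition~\ref{prop:converse} with $R=\fR+1$, which gives parameters with $\eps L+\gamma T+\lambda_0\log N\le14R$. If $R\le L/64$ then $\eps\le1/16$, and Corollary~\ref{cor:ratio} gives the last claim.
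\end{proof}

\section{Tilted Challenger Sampling}\label{sec:hp}

A bound in expectation allows large regret in one scenario to be offset by negative regret in another. To prevent this, we give more weight to the scenarios in which the player is already behind, and we flatten the distribution of $u^*$. Similar devices appear in Feel-Good Thompson Sampling \cite{Zha22} and in the high-probability analysis of \cite{FRSS22}. Here the tilt involves losses that the player has not observed.

Fix $\eps$, $\lambda$ and $\rho\in(0,1]$, and set
\[
\eta=\frac\rho{50\lambda},\qquad
\frac1\omega=\frac\rho2+\Big(1-\frac\rho2\Big)(1+\rho),\qquad
S_t=L_t-(1+32\eps)L_t(u^*).
\]
Note that $1\le1/\omega\le1+\rho$. Let $\E_t$ denote expectation given the player's observations up to and including $x_t$. Define
\[
W_t(u)=\E_t\big[1_{u^*=u}\,e^{\eta S_{t-1}}\big],\qquad
M_{t,u}(z)=\frac{\E_t\big[1_{u^*=u,\,z_t=z}\,e^{\eta S_{t-1}}\big]}{W_t(u)},\qquad
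\nu_t(u)\propto W_t(u)^\omega,
\]
ignoring experts with $W_t(u)=0$. {\em Tilted Challenger Sampling} plays from the challenger distribution of the problem with $A=x_t(\cU)$ and pair $(x_t(u),z)$, where $u\sim\nu_t$ and $z\sim M_{t,u}$.

\begin{proposition}\label{prop:hp}
Let $0<\eps\le1/16$, $\gamma\ge0$ and $\max\{\lambda_\rho(\eps,\gamma),1/\eps\}\le\lambda<\infty$. For every prior, Tilted Challenger Sampling has $\E[e^{\eta S_T}]\le N^\rho e^{25\eta\gamma T}$. Consequently, with probability at least $1-\delta$,
\[
R_T\le32\eps L^*+25\gamma T+50\lambda\Big(\log N+\frac1\rho\log\frac1\delta\Big).
\]
\end{proposition}

\begin{proof}
We track $\|W_t\|_\omega=(\sum_uW_t(u)^\omega)^{1/\omega}$. Fix a round, and let $\pi$, $r$, $\ell^*$ and $I_\rho$ refer to the tilted one-round problem. Put $\zeta=2\eta/\rho=1/(25\lambda)$ and
\[
X(a,u,z)=\ell(a,z)-(1+32\eps)\ell(x_t(u),z),\qquad
Q_u^{c}(a,o)=\sum_zM_{t,u}(z)\,\Phi(o\mid a,z)\,e^{cX(a,u,z)}.
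\]
Let $W_t^+(u)$ be the conditional expectation of $1_{u^*=u}e^{\eta S_t}$ at the end of the round. By Bayes' rule it equals $W_t(u)Q_u^\eta(a_t,o_t)$, divided by the untilted conditional probability of $o_t$. That probability cancels when we take expectations, so
\[
\E_t\|W_t^+\|_\omega=\|W_t\|_\omega\sum_{a,o}\pi(a)\,\|Q^\eta(a,o)\|_{L^\omega(\nu_t)}.
\]

We now use H\"older's inequality three times. In $z$, it gives $Q_u^\eta\le(Q_u^\zeta)^{\rho/2}(Q_u^0)^{1-\rho/2}$. In $u$, by the choice of $\omega$, it gives
\[
\|Q^\eta\|_{L^\omega(\nu_t)}\le\|Q^\zeta\|_{L^1(\nu_t)}^{\rho/2}\,\|Q^0\|_{L^{1/(1+\rho)}(\nu_t)}^{1-\rho/2}.
\]
Since $x_t(u)$ is a function of $u$, concavity gives $\sum_o\|Q^0(a,o)\|_{L^{1/(1+\rho)}(\nu_t)}\le1-\rho I_\rho(a)$. So H\"older's inequality in $(a,o)$ yields
\begin{equation}\label{eq:step}
\frac{\E_t\|W_t^+\|_\omega}{\|W_t\|_\omega}
\le\big(\mathsf E\,e^{\zeta X}\big)^{\rho/2}\big(1-\rho\langle\pi,I_\rho\rangle\big)^{1-\rho/2}
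\le\exp\Big(\frac\rho2\big(\zeta\,\mathsf EX+\zeta^2\,\mathsf EX^2-\langle\pi,I_\rho\rangle\big)\Big).
\end{equation}
Here $\mathsf E$ averages over the tilted pair $(u,z)$ and an independent $a\sim\pi$, and we used $e^y\le1+y+y^2$ for $y\le1$.

We have $\mathsf EX=r-32\eps\ell^*$. Also $X^2\le\ell(a,z)+9\ell(x_t(u),z)$, so $\mathsf EX^2\le r+10\ell^*$. Using \eqref{eq:ratio} and $\zeta\le\eps/25$,
\[
\mathsf EX+\zeta\,\mathsf EX^2\le(1+\zeta)r-31\eps\ell^*\le25\big(\gamma+\lambda\langle\pi,I_\rho\rangle\big).
\]
Hence the right side of \eqref{eq:step} is at most $e^{25\eta\gamma}$.

The function $\|\cdot\|_\omega$ is concave on nonnegative vectors, so revealing $x_{t+1}$ gives $\E\|W_{t+1}\|_\omega\le\E\|W_t^+\|_\omega$. Moreover $W_1$ is a probability vector, so $\|W_1\|_\omega\le N^{1/\omega-1}\le N^\rho$. Therefore
\[
\E[e^{\eta S_T}]=\E\|W_T^+\|_1\le\E\|W_T^+\|_\omega\le N^\rho e^{25\eta\gamma T}.
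\]
Markov's inequality gives the tail bound.
\end{proof}

The minimax argument of \cite{BDKP15} removes the prior. Indeed, consider the finite zero-sum game in which one side picks a deterministic strategy, the other picks $u^*$ and a deterministic adversary, and the payoff is $\E[e^{\eta S_T}]$. Proposition~\ref{prop:hp} bounds its value. Hence one randomized strategy satisfies the tail bound against every adversary and for all experts simultaneously, with $\log(N/\delta)$ in place of $\log(1/\delta)$.

To prove Theorem~\ref{thm:hp} it remains to compare $\lambda_\rho$ with $\lambda_0$.

\begin{lemma}\label{lem:renyi}
For $\rho=1/\log(e|\cA|T)$ and $\eps\le1$ we have $\lambda_\rho(\eps,\gamma+2/T)\le7\lambda_0(\eps,\gamma)$.
\end{lemma}

\begin{proof}
In a one-round problem, replace each value of $a^*$ with probability below $1/(|\cA|T)$ by a most likely value. This leaves $\bl$ unchanged, increases $\ell^*$ by at most $1/T$, and does not increase $I_\rho$. It thus suffices to show that $I_0\le7I_\rho$ in the new problem.

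Fix $a$ and a signal $o$ with $\bar P^a(o)>0$, and let $Y=P_{a^*}^a(o)/\bar P^a(o)$. Then $\E Y=1$ and $Y\le e^{1/\rho}$. Put $q=1/(1+\rho)\in[\frac12,1]$ and $\psi(y)=1+q(y-1)-y^q$. We have $\psi(1)=\psi'(1)=0$, and for $0<y\le e^{1/\rho}$,
\[
\psi''(y)=\frac{\rho q^2y^{-\rho q}}y\ge\frac{\rho q^2e^{-q}}y\ge\frac\rho{7y}.
\]
Hence $\psi(y)\ge\frac\rho7(y\log y-y+1)$ on this range. Since $\E Y^q\le1$,
\[
1-(\E Y^q)^{1+\rho}\ge1-\E Y^q=\E\psi(Y)\ge\frac\rho7\,\E[Y\log Y].
\]
Averaging over $o\sim\bar P^a$ gives $\rho I_\rho(a)\ge\frac\rho7I_0(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hp}]
Take $\rho=1/\log(e|\cA|T)$, $\eps=4R/L$, $\gamma=(2R+2)/T$ and $\lambda=56R/\log N$. Since $R\ge\fR+1$, Proposition~\ref{prop:converse} and Lemma~\ref{lem:renyi} give $\lambda\ge\lambda_\rho(\eps,\gamma)$. Since $R^2\ge L\log N$, we also have $\lambda\ge1/\eps$. Now apply Proposition~\ref{prop:hp}.
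\end{proof}

\section{Bandit, Graphical and Linear Feedback}

To bound $\lambda_1$ we only need to exhibit one good action, so no exploration scheme has to be designed. The following lemma describes a problem with no good action. For $\mu_i>0$ and $\bl(i)>0$, put
\[
\Delta_i=\bl(i)-\bl_i(i),\qquad s_i=\Delta_i/\bl(i)\le1.
\]

\begin{lemma}\label{lem:obstruction}
Let $0<\eps\le1$ and $J\ge0$. Suppose that $\bl(a)>(1+\eps)\ell^*+J(a)$ for all $a\in A$. Then the set $\cI=\{i:\mu_i>0,\ J(i)<\Delta_i\}$ satisfies
\[
\sigma:=\sum_{i\in\cI}\mu_is_i>\eps/2.
\]
\end{lemma}

\begin{proof}
Choose $c>(1+\eps)\ell^*$ with $\bl(a)>c+J(a)$ for all $a$. If $\bl_i(i)<c$, then $i\in\cI$ and $s_i\ge1-\bl_i(i)/c$. As $s_i>0$ on $\cI$, we get $\sigma\ge1-\ell^*/c>\eps/(1+\eps)$.
\end{proof}

If the signal of $a$ determines the loss of $j$, then the triangle inequality in $L^2$, weighted by that loss, gives
\begin{equation}\label{eq:observe}
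h^2(P_i^a,\bar P^a)\ge\Big(\sqrt{\bl(j)}-\sqrt{\bl_i(j)}\Big)^2.
\end{equation}
For $j=i\in\cI$, the right side is $\bl(i)(1-\sqrt{1-s_i})^2\ge s_i\Delta_i/4$.

\begin{proposition}\label{prop:graph}
Suppose that each action reveals its own loss and the losses of its neighbors in an undirected graph with independence number $\alpha$. Then $\lambda_1(\eps,0)\le16\alpha/\eps$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:obstruction} applies to some problem with $J=\lambda I_1$, where $\lambda=16\alpha/\eps$. Write $i\sim a$ if $i$ equals or neighbors $a$. By \eqref{eq:observe} and \eqref{eq:hellinger}, every $a\in\cI$ satisfies
\[
\sum_{i\in\cI,\ i\sim a}\mu_is_i\Delta_i\le8I_1(a)<8\Delta_a/\lambda.
\]
Pick $a\in\cI$ with the smallest $\Delta_a$, delete it and its neighbors, and repeat on what remains. Each step removes less than $8/\lambda$ from the sum defining $\sigma$. The picked vertices are independent, so $\sigma<8\alpha/\lambda=\eps/2$, a contradiction.
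\end{proof}

For linear losses we follow the rank argument of \cite{RVR16}. An extra step is needed because \eqref{eq:observe} grows only linearly in $\bl_i(j)$ when the latter is large.

\begin{proposition}\label{prop:linear}
Suppose that $\ell(a,z)=\langle a,z\rangle$ with $\cA,\cZ\subset\mathbb R^d$, and that each action reveals its own loss. Then $\lambda_1(\eps,0)\le216d/\eps$ for $0<\eps\le1$.
\end{proposition}

\begin{proof}
Otherwise Lemma~\ref{lem:obstruction} applies to some problem with $J=\lambda I_1$, where $\lambda=216d/\eps$. Put $\kappa=12/\lambda$, so that $\sigma>9d\kappa$. The matrix $V_{ia}=1-\bl_i(a)/\bl(a)$, indexed by $\cI\times\cI$, has rank at most $d$ and diagonal $(s_i)$. For $y\le1$ one has $(1-\sqrt{1-y})^2\ge\min(y^2,|y|)/6$. Hence \eqref{eq:observe} and \eqref{eq:hellinger} give
\begin{equation}\label{eq:column}
\sum_{i\in\cI}\mu_i\min(V_{ia}^2,|V_{ia}|)\le\frac{12I_1(a)}{\bl(a)}\le\kappa s_a\qquad\text{for all }a\in\cI.
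\end{equation}

Write $V=V'+V''$, where $V'$ keeps the entries of absolute value at most $1$. By \eqref{eq:column}, $\sum_{i,a}\mu_i\mu_a|V''_{ia}|\le\kappa\sigma$. So the indices $i$ with $\sum_a\mu_a|V''_{ia}|>2\kappa$ have total $\mu$-mass at most $\sigma/2$. Delete their rows and columns. On the remaining indices put $M_{ia}=\sqrt{\mu_i\mu_a}\,V_{ia}$, and split $M=M'+M''$ accordingly. Then
\[
\operatorname{tr}M\ge\sigma/2,\qquad\|M'\|_F^2\le\kappa\sigma,\qquad\|M''\|_{\rm op}\le\sqrt2\,\kappa.
\]
The first bound uses $s_i\le1$ and the second uses \eqref{eq:column}. The third is Schur's test with the vector $\sqrt\mu$, for which the row and column bounds are $2\kappa$ and $\kappa$.

Let $\Pi$ be the orthogonal projection onto the range of $M$. It has rank at most $d$, so
\[
\frac\sigma2\le\operatorname{tr}(\Pi M')+\operatorname{tr}(\Pi M'')\le\sqrt{d\kappa\sigma}+\sqrt2\,d\kappa<\Big(\frac13+\frac{\sqrt2}9\Big)\sigma<\frac\sigma2,
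\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:examples}]
Contextual bandits correspond to the graph with no edges between distinct arms. In all three models, Propositions~\ref{prop:graph} and~\ref{prop:linear} together with \eqref{eq:hellinger} give $\lambda_0(\eps,0)\le\lambda_1(\eps,0)\le216D/\eps$. The first bound follows from Corollary~\ref{cor:ratio} by optimizing over $\eps\le1/16$. The second follows from Proposition~\ref{prop:hp} with $\rho=1$, $\gamma=0$, $\lambda=216D/\eps$ and $\eps=\min\{1/16,\sqrt{D\log(N/\delta)/L}\}$.

For the bandit without contexts, $\cU=\cA=[K]$. As in \cite{LS19,BS19} we use the Tsallis potential
\[
F_t(p)=F(p)=\lambda\sum_u\sqrt{p(u)},\qquad\lambda=16\sqrt K/\eps.
\]
Fix $x\in\oX$ and a random pair $(u,z)$, and consider the one-round problem with $A=x(\cU)$ and $a^*=x(u)$. Let $\widetilde P_u^a$ be the law of the signal of $a$ given $u$. Then
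\[
J(a):=F(p)-\E[F(p^a)]=\frac\lambda2\sum_u\sqrt{p(u)}\,h^2(\widetilde P_u^a,\bar P^a).
\]
Suppose that \eqref{eq:adm} fails for every $a$, so that Lemma~\ref{lem:obstruction} applies. If $x(u)=i$ then $\sqrt{p(u)}\ge p(u)/\sqrt{\mu_i}$. So for $i\in\cI$, convexity of $h^2$ and \eqref{eq:observe} give
\[
\Delta_i>J(i)\ge\frac\lambda2\sqrt{\mu_i}\,h^2(P_i^i,\bar P^i)\ge\frac\lambda8\sqrt{\mu_i}\,s_i\Delta_i.
\]
Hence $\sigma<\frac8\lambda\sum_i\sqrt{\mu_i}\le\eps/2$, a contradiction. Thus $F$ is $\eps$-admissible. Since $F\le16K/\eps$, the claim follows from Proposition~\ref{prop:potential} by optimizing over $\eps$.
\end{proof}

\section{A Negative Result for Directed Graphs}

Proposition~\ref{prop:converse} reduces lower bounds to one-round computations, and we end with an example. The analysis of directed feedback graphs in \cite{ACDK15} loses a logarithm of $T$ which is absent from Proposition~\ref{prop:graph}. With expert advice, such a loss is unavoidable.

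\begin{theorem}
Let $\cA=\{0,\dots,k\}$ with $k\ge1$ and binary losses, and let action $a$ reveal the losses of $0,\dots,a$. This directed graph has independence number $1$. With expert advice, if $N\ge(4(k+1)T)^4$ and $16^{k+1}\le T/\log N$, then
\[
\fR(N,T,T)+1\ge\frac1{480}\sqrt{kT\log N}.
\]
\end{theorem}

The largest allowed $k$ gives a lower bound of order $\sqrt{T\log N\cdot\log(T/\log N)}$.

\begin{proof}
Put $\Delta=\sqrt{\log N/(kT)}$, so that $4^k\Delta\le1/4$. Let $\mu_i=4^{-i}$ for $1\le i\le k$, and put the remaining mass on $0$. Given $a^*$, the losses are independent. Action $0$ has mean loss $1/2$. Action $j\ge1$ has mean loss $1/2-4^j\Delta$ if $a^*=j$, and $1/2+4^j\Delta$ otherwise.

Then $\ell^*=1/2-k\Delta$, $\bl(0)=1/2$ and $I_0(0)=0$. For $a\ge1$ we have $\bl(a)\ge1/2+4^a\Delta/2$. Bounding relative entropy by the chi-squared divergence,
\[
I_0(a)\le\sum_i\mu_i\mathrm{KL}(P_i^a,P_0^a)\le\frac{64}3\sum_{i=1}^a4^i\Delta^2\le30\cdot4^a\Delta^2.
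\]
So $\bl(a)-\ell^*\ge k\Delta+I_0(a)/(60\Delta)$ for every $a$.

On the other hand, Proposition~\ref{prop:converse} with $L=T$ and $R=\fR+1$ gives an action with $\bl(a)-\ell^*\le4R/T+8RI_0(a)/\log N$. Therefore $R\ge\min\{k\Delta T/4,\ \log N/(480\Delta)\}$, which is the claim.
\end{proof}

\end{document}
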